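# Bootstrap Collapse: When Fitted Q-Iteration Diverges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitted Q-iteration (FQI) repeatedly trains a model on labels that the model itself helped to produce, and it can diverge. We determine when this happens in policy evaluation at finite width or finite sample size. In the proportionate regime, there is a deterministic critical discount factor, defined by one scalar fixed-point equation. FQI converges below it and, for Gaussian projections or Gaussian data, diverges above it. We need no on-policy, coverage, or commutativity assumption. Below the threshold we also obtain an asymptotically exact test error. As a consequence, we settle the "capacity hypothesis", that larger models diverge less easily, for random projections: it holds for interpolating models and fails in general. At small regularization, any fixed fraction of bootstrapped labels can cause divergence on a whole interval of widths.

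## 1 Introduction

Value estimates in reinforcement learning can become unbounded when function approximation is combined with bootstrapping and off-policy data. This combination is known as the *deadly triad* (Baird, 1995; Sutton and Barto, 2018). The classical counterexamples use hand-built features, and say little about a generic model of a given size.

Van Hasselt et al. (2018, Hypothesis 5) proposed that larger networks should diverge less easily, since they behave more like lookup tables. Their Q-learning experiments showed the opposite trend, and they left the interaction for further study. For linear features, Perdomo et al. (2023) identified the condition under which FQI succeeds given enough data, but left the optimal sample requirement open.

We approach both problems through *model collapse*, the degradation caused by training on synthetic labels. Dohmatob et al. (2024) studied mixtures of real and synthetic data using random projections of tunable width. They found that a few deterministic scalars govern the damage, and that it is not monotone in model size. A bootstrapped label is a synthetic label, which suggests a similar theory for FQI. The obstacle is that FQI reuses its inputs and features indefinitely. Its behavior depends on the spectral radius of a non-normal random matrix, which limits of normalized traces do not determine.

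### 1.1 Main Contributions

We address two questions.

**(Q1)** *For a given width or sample size, at which discount factors does FQI converge?*

**(Q2)** *Does a larger model, or a larger share of real labels, prevent divergence?*

***Result #1: A Sharp Threshold.*** We extend the degrees of freedom of ridge regression to complex discount factors. Divergence begins at the radius where their fixed-point equation stops having an admissible solution (Theorem 1). Below this radius, the test error is an infinite-width error plus an explicit term $\zeta$ (Theorem 2). One consequence is that the worst-case sample size for on-policy stability with $d$ Gaussian features is asymptotically $d/(1-\gamma^2)$, including the constant (Corollary 2).

***Result #2: Model Size and Divergence.*** For interpolating models, the critical discount is nondecreasing in the width (Corollary 1). With random projections of $k$ one-hot states, any width a constant factor above $(1+\gamma^2)k$ suffices for arbitrary off-policy data, provided no single unseen state attracts too much mass (Corollary 3). In general, a model can be stable when small, divergent when larger, and stable again when very large (Corollary 4).

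**Approach.** We take from Dohmatob et al. (2024) the two solvable models and the idea of measuring the amplification of synthetic labels through degrees of freedom. To prove convergence, we follow a non-Hermitian resolvent as the random vectors are added one at a time. To prove divergence, we show that stability would force polynomial bounds on this resolvent. Those bounds would let us continue the admissible solution to a point where none exists.

### 1.2 Related Work

The closest work is Brellmann et al. (2024), who derive deterministic equivalents for on-policy least-squares temporal difference learning (LSTD) with random features. Our fixed-point equation at a real discount is theirs. They assume that the empirical transition model has a uniformly positive-definite symmetric part, which keeps the resolvent away from its singularities. We drop that assumption and locate the first singularity. Their class of Lipschitz features overlaps with ours but is not contained in it. Thomas (2022) studies off-policy temporal differences in a proportionate limit with a rank-one transition matrix.

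Xiao et al. (2022), Che et al. (2024), and Wu et al. (2025) give convergence conditions in terms of the realized feature matrix. Wang et al. (2021) exhibit geometric error amplification in FQI. The criterion of Perdomo et al. (2023) is the infinite-sample limit of our Corollary 1. To our knowledge, no earlier result gives matching thresholds for general transition data at finite width.

At zero discount, our formulas reduce to those for sketched regression (Bach, 2024; LeJeune et al., 2024). The martingale interpolation follows Cheng and Montanari (2024), who treat positive matrices. Hilbert–Schmidt criteria resembling ours govern additive deformations of iid matrices (Bordenave and Capitaine, 2016), and Alt et al. (2019) prove general spectral inclusions. Bordenave et al. (2022) study the spectral radius of iid matrices through zeros of the characteristic polynomial.

## 2 Theoretical Setup

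### 2.1 Data and Features

We observe transitions $(s_i,r_i,s_i')$ for $1\le i\le n$. Here $s_i$ and $s_i'$ are state-action pairs, called states for short, and the action in $s_i'$ follows the policy being evaluated. Given a discount $\gamma\in(0,1]$, FQI obtains $f_{t+1}$ by regressing the labels $r_i+\gamma f_t(s_i')$ on $s_i$. A real label, such as an observed return, is encoded by giving $s_i'$ zero features.

All randomness comes from iid copies $\xi_1,\dots,\xi_N$ of a vector $\xi\in\mathbb R^D$. We assume throughout that
$$
\mathbb E\,\xi\xi^\top=I,\qquad \|\xi^\top M\xi-\operatorname{tr}M\|_{L^q}\le K_q\|M\|_F\quad\text{for all matrices }M\text{ and all }q\ge2. \tag{1}
$$
This holds for independent standardized coordinates with bounded moments. It also holds for Lipschitz images of Gaussian vectors with identity second moment. Write $\Xi=(\xi_1,\dots,\xi_N)$ and $W=\Xi\Xi^\top/N$.

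### 2.2 Models and Stability

Both models are specified by deterministic matrices $A,A'\in\mathbb R^{k\times D}$ and a ridge parameter $\lambda\ge0$.

**(1) Classical Linear Model.** The features of $s_i$ and $s_i'$ are $x_i=A\xi_i$ and $x_i'=A'\xi_i$, in dimension $d$. This includes every centered jointly Gaussian pair. The update is
$$
w_{t+1}=\arg\min_w\ \frac1n\sum_i(x_i^\top w-r_i-\gamma x_i'^\top w_t)^2+\lambda\|w\|^2 .
$$
Here $(k,N)=(d,n)$.

**(2) Random Projections Model.** The dataset and a base representation $x(s)\in\mathbb R^D$ are arbitrary and fixed. The rows of $A$ and $A'$ are the vectors $x(s_i)$ and $x(s_i')$. A model of width $m$ has features $\Phi(s)=\Xi^\top x(s)/\sqrt m$, and
$$
v_{t+1}=\arg\min_v\ \sum_i\big(\Phi(s_i)^\top v-r_i-\gamma\Phi(s_i')^\top v_t\big)^2+\lambda\|v\|^2 .
$$
Here $(k,N)=(n,m)$. When $\lambda=0$ we take the minimum-norm solution.

In each model the update is affine. Its linear part has the same nonzero eigenvalues as $\gamma L$, where
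$$
L=A'WA^\top(AWA^\top+\lambda I)^{-1}.
$$
We say that FQI *converges* if the spectral radius satisfies $\gamma\rho(L)<1$. It *diverges* if $\gamma\rho(L)>1$, in which case the iterates grow exponentially from almost every initialization.

For $z\in\mathbb C$, put
$$
Z=A-zA',\qquad R(z)=(ZWA^\top+\lambda I)^{-1}.
$$
Since $I-zL=R(z)^{-1}R(0)$, convergence means that $R(z)$ exists on the whole disc $|z|\le\gamma$.

> *(Proportionate Regime)* For a constant $C_0$, we have $k\le C_0N$ and $\|A\|,\|A'\|\le C_0$. In addition, one of the following holds:
>
> - *Ridge:* $1/C_0\le\lambda\le C_0$.
> - *Ridgeless:* $\lambda=0$, $\ k\le(1-1/C_0)N$, and $ZZ^*\succeq I/C_0$ for $|z|\le\gamma$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-q})$ for every $q$. We write $X\prec Y$ if $|X|\le N^\beta Y$ w.o.p. for every $\beta>0$. All estimates are uniform over instances with the same constants.

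## 3 Complex Degrees of Freedom and the Onset of Divergence

### 3.1 The Threshold

**Definition 1.** For $z,e\in\mathbb C$, whenever the inverse exists, let
$$
\bar R=(eZA^\top+\lambda I)^{-1},\qquad T=eA^\top\bar RZ,\qquad \mathrm{df}_1=\operatorname{tr}T,\qquad \mathrm{df}_2=\|T\|_F^2 .
$$
Call $z$ *subcritical* if some $e$ satisfies
$$
e=1-\mathrm{df}_1/N,\qquad \mathrm{df}_2<N. \tag{2}
$$
The *critical discount* is $\gamma_c=\inf\{|z|:z\text{ is not subcritical}\}$.

The solution of (2) is unique and holomorphic in $z$ (Appendix B). We write $e(z)$, $\bar R(z)$, and $T(z)$ for the corresponding values.

For $\lambda>0$, setting $\kappa=\lambda/e$ gives
$$
T=A^\top Z(A^\top Z+\kappa I)^{-1},\qquad \kappa-\lambda=\kappa\,\mathrm{df}_1/N .
$$
These are the usual equations of ridge regression, with the covariance matrix replaced by the non-normal matrix $A^\top(A-zA')$.

The following is our main result. All proofs are in the appendix.

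**Theorem 1.** *Fix $\delta>0$ and let $N\to\infty$ in the proportionate regime.*

*(a) If $\gamma\le\gamma_c-\delta$, then FQI converges with overwhelming probability.*

*(b) If $\gamma\ge\gamma_c+\delta$ and $\xi\sim\mathcal N(0,I)$, then FQI diverges with probability tending to one.*

The matrices $A,A'$ need not have limiting spectra, and $A'A^\top$ need not be diagonalizable. The same criterion detects instability caused by a bulk of eigenvalues, by one outlier, or by the sensitivity of a Jordan block.

### 3.2 The Test Error Below the Threshold

The convergence statement extends beyond the proportionate regime. In particular, it allows large spikes and polynomially small regularization.

For the random projections model, let $\nu$ be any test distribution and $f_*\in L^2(\nu)$ the true value function. Set
$$
E_{test}(w)=\mathbb E_{s\sim\nu}\big(x(s)^\top w-f_*(s)\big)^2,\qquad \Sigma_\nu=\mathbb E_\nu\,x(s)x(s)^\top .
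$$

**Theorem 2.** *Fix $C_0$ and $\varepsilon\in(0,1/2)$. Suppose that $D,\|A\|,\|A'\|\le N^{C_0}$, that $\lambda=0$ or $\lambda\ge N^{-C_0}$, and that $\gamma\le\gamma_c-N^{-C_0}$. Suppose also that, on $|z|\le\gamma$,*
$$
\mathrm{df}_2\le(1-\varepsilon)N,\qquad\|T\|\le N^{1/2-\varepsilon}. \tag{3}
$$
*Then FQI converges with overwhelming probability.*

*In the random projections model, let $s\mapsto x(s)^\top\widehat w$ be its limit. At $z=\gamma$, put $\bar w=eA^\top\bar Rr$ and $S=\Sigma_\nu^{1/2}(I-T)$. If $\|S\|\le m^{-\varepsilon}\|S\|_F$, then*
$$
E_{test}(\widehat w)=\big(1+O_\prec(m^{-\varepsilon/2})\big)\big(E_{test}(\bar w)+\zeta\big),\qquad
\zeta=\frac{\|\bar w\|^2\,\|S\|_F^2}{m-\mathrm{df}_2}.
$$

The vector $\bar w$ is the infinite-width LSTD solution with ridge $\kappa=\lambda/e$. Finite width therefore changes the ridge and adds the error $\zeta$. The denominator of $\zeta$ is the same margin that defines the threshold in (2).

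### 3.3 Some Consequences of Theorem 1

Without regularization, the threshold is explicit. Define
$$
\Sigma=AA^\top,\qquad M=A'A^\top\Sigma^{-1},\qquad \Omega=(A'-MA)(A'-MA)^\top .
$$
In the classical model, $Mx$ is the best linear prediction of $x'$ from $x$, and $\Omega$ is the second moment of the residual.

**Corollary 1.** *Let $\lambda=0$ and let $\Sigma$ be invertible. Then $\gamma<\gamma_c$ if and only if $N>N_c(\gamma)$, where*
$$
N_c(\gamma)=k+\gamma^2\max_{|z|=\gamma}\big\|\Sigma^{-1/2}(I-zM)^{-1}\Omega^{1/2}\big\|_F^2
$$
*if $\gamma\rho(M)<1$, and $N_c(\gamma)=\infty$ otherwise.*

Thus $N_c$ is a critical sample size in the first model and a critical width in the second. The population condition $\gamma\rho(M)<1$ says only that $N_c$ is finite.

**Corollary 2.** *Consider the ridgeless classical model with invertible $\Sigma$, and fix $\gamma<1$ and $\varepsilon>0$. Suppose $\mathbb E\,x'x'^\top\preceq\mathbb E\,xx^\top$, as holds for stationary on-policy data. Then FQI converges w.o.p. whenever*
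$$
n\ge(1+\varepsilon)\,\frac d{1-\gamma^2}.
$$
*Conversely, take $x'=\gamma x+\sqrt{1-\gamma^2}\,g$ with $x,g$ independent standard Gaussian vectors. If $(1+\varepsilon)d\le n\le(1-\varepsilon)d/(1-\gamma^2)$, then FQI diverges with probability tending to one.*

## 4 Can Larger Models or Real Labels Prevent Divergence?

### 4.1 Interpolating Models

The quantity $N_c(\gamma)$ does not depend on the width. By Corollary 1, $\gamma_c$ is therefore nondecreasing in $m$ for $m>n$. **The capacity hypothesis holds for interpolating random projections.**

We can also say how wide a model must be to inherit the stability of a lookup table. Take one-hot base features on a finite state space, and suppose that $k$ distinct states occur among the $s_i$. Split the empirical transition matrix as $(P_{in},P_{out})$, according to whether the successor is one of these $k$ states. Let
$$
H=\gamma(I-\gamma P_{in})^{-1}P_{out}.
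$$
The entry $H_{su}$ is the discounted probability that the empirical chain started at $s$ leaves the data through $u$.

**Corollary 3.** *Fix $\gamma<1$ and $\varepsilon>0$. Let $\lambda=0$, and suppose that the number of states is polynomial in $m$ and that $\max_u\sum_sH_{su}\le m^{1-\varepsilon}$. Then FQI converges w.o.p. if*
$$
m\ge(1+\varepsilon)\big(k+\|H\|_F^2\big).
$$
*In particular, $m\ge(1+\varepsilon)(1+\gamma^2)k$ suffices, and the constant $1+\gamma^2$ cannot be reduced.*

This width involves no distribution-mismatch coefficient and no factor $1/(1-\gamma)$.

### 4.2 Mixing Real and Bootstrapped Labels

Take $n$ distinct one-hot states. Give $p_2n$ of them distinct successors outside the data, and give the others real labels. At infinite width the iteration matrix is zero, so any divergence is an effect of finite width.

**Corollary 4.** *Fix $p_2\in(0,1]$, $\lambda>0$, and $\psi=m/n$. Let $y>0$ solve $\psi=(y+\lambda)/\big(y(y+1+\lambda)\big)$. Then*
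$$
\gamma_c^2=\frac1{p_2}\Big(y+2\lambda+\frac{\lambda(1+\lambda)}y\Big).
$$
*The set $\{\psi:\gamma_c<\gamma\}$ is an interval, and it is nonempty exactly when*
$$
\lambda<\frac{p_2^2\gamma^4}{4(1+p_2\gamma^2)} .
$$
*As $\lambda\to0^+$, its endpoints tend to $1/(1+p_2\gamma^2)$ and $1+p_2\gamma^2$.*

By Theorem 1, Gaussian projections diverge inside this interval and converge on either side. **The capacity hypothesis therefore fails in general.** Adding real labels narrows the interval, but at vanishing ridge it persists for every $p_2>0$. This parallels the persistence of model collapse under small synthetic fractions found by Dohmatob et al. (2024).

## 5 Discussion

One complex fixed-point equation determines whether FQI converges and how accurate its limit is. It also shows how the tabular intuition can coexist with greater instability in larger models: the two describe different ranges of width.

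Our results concern policy evaluation with fixed features, and do not cover greedy policy improvement or feature learning. We prove divergence only for Gaussian $\xi$, which is used in the first two steps of Appendix D. The behavior within $o(1)$ of $\gamma_c$ remains open.

# Appendix

## A Deterministic Equivalents

Given a matrix $T$ and a scalar $e\neq0$, define
$$
E=W/e-I,\qquad Q=(I+TE)^{-1},\qquad V=QT,\qquad \Psi=EQ .
$$
Then $Q=I-T\Psi=I-VE$ and $V=T-T\Psi T$.

At a subcritical $z$, we have $ZWA^\top+\lambda I=\bar R^{-1}+eZEA^\top$. Hence $R$ exists exactly when $Q$ does, and then
$$
A^\top R=QA^\top\bar R,\qquad R=\bar R-e\bar RZ\Psi A^\top\bar R,\qquad U:=A^\top RZ=V/e. \tag{4}
$$

**Lemma 1.** *Let $D\le N^{C_0}$, and let $T\in\mathbb C^{D\times D}$ satisfy (3). Put $a=\|T\|_F^2/N$ and $\tau=1+\|T\|$, and suppose $e=1-\operatorname{tr}T/N\ne0$. Then $Q$ exists w.o.p., and for deterministic unit vectors $u,v\in\mathbb C^D$,*
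$$
\|V\|\prec\tau,\qquad \frac{\|V\|_F^2}N-\frac a{1-a}\prec\frac\tau{\sqrt N},\qquad v^\top\Psi u\prec\frac1{\sqrt N}. \tag{5}
$$
*If $S\in\mathbb C^{D\times D}$ is deterministic with $\|S\|_F=1$ and $\|S\|\le N^{-\varepsilon}$, then*
$$
\|S\Psi u\|^2=\frac{1+O_\prec(N^{-\varepsilon/2})}{N(1-a)}. \tag{6}
$$

*Proof.* Write $O_q(b)$ for a variable whose $L^q$ norm, given the past, is at most $C_qb$ for every $q$. By Burkholder's inequality, all partial sums of $N$ martingale differences of size $O_q(b)$ are $\prec b\sqrt N$. Fix $\beta\in(0,\varepsilon/10)$ and put $\ell=N^\beta$.

**Step 1: The recursion.** Let $E_j=N^{-1}\sum_{i\le j}(\xi_i\xi_i^\top/e-I)$, and define $Q_j,V_j,\Psi_j$ from $E_j$ as above. At step $j$, write
$$
\xi=\xi_{j+1},\qquad Q'=(I-V_j/N)^{-1}Q_j,\qquad Y=Q'T,\qquad h=e+\xi^\top Y\xi/N .
$$
Then $Y=V_j+V_jY/N$, and
$$
I+TE_{j+1}=(I+TE_j)(I-V_j/N)\big(I+Y\xi\xi^\top/(Ne)\big).
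$$
The Sherman–Morrison formula gives, with $\chi=1/h$,
$$
Q_{j+1}=(I-\chi Y\xi\xi^\top/N)Q',\qquad V_{j+1}=Y-\chi Y\xi\xi^\top Y/N. \tag{7}
$$

We run (7) with one modification: set $\chi=1$ whenever $|h-1|>2\ell^2/\sqrt N$. Thus $|\chi-1|\le C\ell^2/\sqrt N$ always. Put $a_j=\|V_j\|_F^2/N$ and $\Delta_j=\operatorname{tr}(V_j-T)/N$. Let $j_*$ be the first index at which one of
$$
a_j\le2/\varepsilon,\qquad|\Delta_j|\le\ell^2/\sqrt N,\qquad\|V_j\|\le\ell\tau \tag{8}
$$
fails, with $j_*=N$ if none does.

For $j<j_*$, every Schatten norm of $Y$ equals that of $V_j$ up to a factor $1+O(\ell\tau/N)$. By (1),
$$
h-1=\Delta_j+\frac{\operatorname{tr}(V_jY)}{N^2}+\frac{\xi^\top Y\xi-\operatorname{tr}Y}N=\Delta_j+O_q(N^{-1/2}).
$$
So w.o.p. $|h-1|\le|\Delta_j|+\ell/\sqrt N$ for all $j<j_*$. On this event the modification is never used, and (7) computes the true inverses. Steps 2–4 show that w.o.p. (8) still holds at $j_*$, so that $j_*=N$.

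**Step 2: Vector and Frobenius norms.** Fix $u$, and let $x=Q'u/\|Q'u\|$. (Stop this calculation if $Q'u=0$, which cannot happen for the true inverses.) After division by $\|Q'u\|^2$, the quantities $\|Q_{j+1}u\|^2$ and $\|Q_ju\|^2$ equal, respectively,
$$
1-\frac2N\operatorname{Re}\big[\chi(x^*Y\xi)(\xi^\top x)\big]+\frac{|\chi|^2\|Y\xi\|^2|\xi^\top x|^2}{N^2}
\quad\text{and}\quad
1-\frac2N\operatorname{Re}x^*Yx+O\Big(\frac{\ell^2\tau^2}{N^2}\Big).
$$
By (1), $\|Y\xi\|^2/N=a_j+O_q(\ell\tau/\sqrt N)$. Their ratio is therefore $1+a_j/N+d_j+O_q(\ell^3\tau N^{-3/2})$, where
$$
d_j=-\frac2N\operatorname{Re}\big[(x^*Y\xi)(\xi^\top x)-x^*Yx\big]+\frac{a_j}N\big(|\xi^\top x|^2-1\big)
$$
is a martingale difference of size $O_q(\ell\tau/N)$.

Put $s_j=N^{-1}\sum_{i<j}a_i$ and $\omega=\ell^4\tau/\sqrt N=o(1)$. Taking logarithms and summing gives, w.o.p. for all $j\le j_*$,
$$
\|Q_ju\|^2=\|u\|^2\exp\big(s_j+O(\omega)\big).
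$$
Apply this to the columns of $T$ to get $a_j=a\exp(s_j+O(\omega))$. It follows that
$$
\exp(-s_{j+1})-\exp(-s_j)=-a/N+O(\omega/N),
$$
so $\exp(-s_j)=1-aj/N+O(\omega)$. Consequently,
$$
\|Q_ju\|^2=\frac{1+O(\omega)}{1-aj/N}\|u\|^2,\qquad a_j=\frac a{1-aj/N}+O(\omega)<\frac2\varepsilon. \tag{9}
$$

**Step 3: The trace.** From (7),
$$
\Delta_{j+1}-\Delta_j=-\frac{\xi^\top Y^2\xi-\operatorname{tr}Y^2}{N^2}+(1-\chi)\frac{\xi^\top Y^2\xi}{N^2}+O\Big(\frac{\ell\tau}{N^2}\Big).
$$
We have $\|Y^2\|_F\le C\ell\tau\sqrt N\le N/\ell$. The first term is thus a martingale difference of size $O_q(1/N)$, and $|\xi^\top Y^2\xi|\le CN$ w.o.p. Step 1 gives $|1-\chi|\le C(|\Delta_j|+\ell/\sqrt N)$ w.o.p. Hence, for $j\le j_*$,
$$
|\Delta_j|\le\frac{C\ell}{\sqrt N}+\frac CN\sum_{i<j}|\Delta_i| .
$$
Gronwall's inequality yields $|\Delta_j|\le C\ell/\sqrt N<\ell^2/\sqrt N$.

**Step 4: The operator norm.** Fix an integer $p\ge2$. Let $\|\cdot\|_b$ denote the Schatten norm, let $\mathcal M(X)=\|X\|_{2p}^{2p}=\operatorname{tr}(X^*X)^p$, and let $M=Y(Y^*Y)^{p-1}Y^*Y$. Expand around $Y$, using (7) and $V_j=Y-Y^2/N+V_jY^2/N^2$:
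$$
\begin{aligned}
\mathcal M(V_j)&=\mathcal M(Y)-\frac{2p}N\operatorname{Re}\operatorname{tr}M+O\big(\|Y\|^2\mathcal M(Y)/N^2\big),\\
\mathcal M(V_{j+1})&=\mathcal M(Y)-\frac{2p}N\operatorname{Re}(\chi\,\xi^\top M\xi)+\text{higher terms}.
\end{aligned}
$$
By (1), $\|\xi^\top X\xi\|_{L^q}\le C_q\|X\|_1$ for every $X$. The conditional means of the two linear terms therefore differ by at most
$$
C\ell^2N^{-3/2}\|Y\|\,\mathcal M(Y)\le C\mathcal M(Y)/N .
$$

Each higher term contains $i$ rank-one factors, with $2\le i\le2p$. Up to a bounded coefficient, it equals $\prod_{t=1}^i(\xi^\top M_t\xi/N)$. Here $M_t$ is a word in $Y,Y^*$ of length $b_t\in[2,2p]$, and $\sum_tb_t=2p+i$. Hölder's inequality and $\|Y\|_2^2\le CN$ give
$$
\frac{\|M_t\|_1}N\le\frac{\|Y\|_{b_t}^{b_t}}N\le C\Big(\frac{\mathcal M(Y)}N\Big)^{(b_t-2)/(2p-2)} .
$$
These exponents sum to $(2p-i)/(2p-2)\le1$. Each higher term thus has conditional mean at most $C(1+\mathcal M(Y)/N)$ in absolute value. We conclude that, for $j<j_*$,
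$$
\mathbb E[\mathcal M(V_{j+1})\mid\xi_1,\dots,\xi_j]\le(1+C/N)\mathcal M(V_j)+C .
$$
Therefore $\mathbb E\,\mathcal M(V_{j_*})\le CN\tau^{2p}$, and $\mathbb P(\|V_{j_*}\|>\ell\tau)\le CN\ell^{-2p}$.

Since $p$ is arbitrary, (8) holds up to time $N$ w.o.p. Since $\beta$ is arbitrarily small, the first two bounds in (5) follow.

**Step 5: Bilinear forms.** Let $P_j=(I+E_jT)^{-1}$ and $P'=P_j(I-V_j/N)^{-1}$. Applying Steps 1–4 to $T^\top$ shows that $P_j^\top v$ also obeys the first estimate in (9). For any $E,\widetilde E$,
$$
\widetilde E(I+T\widetilde E)^{-1}-E(I+TE)^{-1}=(I+ET)^{-1}(\widetilde E-E)(I+T\widetilde E)^{-1}.
$$
Use this first to subtract $I/N$ from $E_j$, and then to add $\xi\xi^\top/(Ne)$. Since $\xi^\top Q_{j+1}=(e/h)\xi^\top Q'$, we obtain
$$
\Psi_{j+1}-\Psi_j=\frac1NP'\big[(\xi\xi^\top-I)+(\chi-1)\xi\xi^\top+V_j/N\big]Q'. \tag{10}
$$
From now on, multiply each martingale difference by the indicator that the bounds already proved hold at time $j$. This indicator is determined by the past and equals one w.o.p.

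Between $v^\top$ and $u$, the first term of (10) is a martingale difference of size $O_q(1/N)$. The other two are $O_\prec(N^{-3/2})$. Hence $v^\top\Psi_ju\prec N^{-1/2}$ for all $j$, which completes (5).

**Step 6: The quadratic form.** Put $\varrho=N^{-\varepsilon/2}$. Apply (9) for $P_j^\top$ to the rows of $S$, and polarize. This gives
$$
\Big\|SP_jP_j^*S^*-\frac{SS^*}{1-aj/N}\Big\|_F\prec N^{-\varepsilon},\qquad \|SP_j\|_F^2=\frac{1+O_\prec(N^{-\varepsilon})}{1-aj/N}.
$$
In particular, $\|SP'\|\prec\varrho$.

Let $y_j=S\Psi_ju$. Step 5, applied row by row, gives $\|y_j\|\prec N^{-1/2}$. By (10), $y_j^*(y_{j+1}-y_j)$ is a martingale difference of size $O_q(\ell\varrho N^{-3/2})$ plus $O_\prec(\varrho N^{-2})$. These terms sum to $O_\prec(\ell\varrho/N)$. By (10) and (1),
$$
N^2\|y_{j+1}-y_j\|^2=\|SP'\xi\|^2|\xi^\top Q'u|^2+O_\prec(\varrho)=\|SP'\|_F^2\,|\xi^\top Q'u|^2+O_\prec(\varrho).
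$$
By (9), this equals $(1-aj/N)^{-2}+O_\prec(\varrho)$ plus a martingale difference of size $O_q(1)$. Now sum the increments of $\|y_j\|^2$. Since $\int_0^1(1-at)^{-2}dt=1/(1-a)$ and $\beta$ is arbitrarily small, we obtain (6). ∎

## B The Fixed-Point Equation

Suppose $e_1\ne e_2$ both satisfy (2) at the same $z$. Neither is zero, and
$$
1/e_i=1+\operatorname{tr}(A^\top\bar R_iZ)/N. \tag{11}
$$
Subtract these equations and use $\bar R_1-\bar R_2=(e_2-e_1)\bar R_1ZA^\top\bar R_2$. The result is $\operatorname{tr}(T_1T_2)=N$, contradicting Cauchy–Schwarz. So the solution is unique.

Define
$$
\Theta(e)=e-1+\operatorname{tr}T/N=e-1+(k-\lambda\operatorname{tr}\bar R)/N .
$$
Since $\partial_eT=(T-T^2)/e=\lambda A^\top\bar R^2Z$,
$$
e\,\Theta'(e)=1+\Theta(e)-\operatorname{tr}(T^2)/N. \tag{12}
$$
This is nonzero at a solution of (2). By the implicit function theorem, the subcritical set is open and $e(z)$ is holomorphic on it.

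**Lemma 2.** *The following hold in the proportionate regime.*

*(i) At a subcritical $z$ with $|z|\le\gamma$, we have $1/C\le|e|\le C$, $\|\bar R\|\le C(1+\|T\|)$, and $\|\bar R\|_F\le C\sqrt N$.*

*(ii) Let $|z|\le1$, $\mu\ge1$, and let $\Lambda$ exceed a sufficiently large constant. Suppose that at some $\tilde e\in\mathbb C$,*
$$
|\tilde e|\le\Lambda,\quad\|\bar R\|\le\mu,\quad\|\bar R\|_F\le\Lambda\sqrt N,\quad\mathrm{df}_2\le(1-1/\Lambda)N,\quad|\Theta(\tilde e)|\le\Lambda^{-8}/\mu .
$$
*Then $z$ is subcritical. Its solution satisfies $|e-\tilde e|\le1$, $\|\bar R\|\le2\mu$, and $\mathrm{df}_2\le(1-1/(2\Lambda))N$.*

*(iii) There are constants $r_0,c>0$ such that every $|z|\le2r_0$ is subcritical, with $\|T\|\le C$ and $\mathrm{df}_2\le(1-c)N$.*

*(iv) For each fixed $\eta>0$ there is $\varepsilon>0$ such that, for large $N$, (3) holds on $|z|\le\min(\gamma_c,2)-\eta$.*

*Proof.* (i) Since $T$ has rank at most $k$, we have $|e|\le1+\sqrt{k/N}$. If $\lambda>0$, then
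$$
\bar R=\lambda^{-1}I-e\lambda^{-2}Z(I-T)A^\top .
$$
If $\lambda=0$, then $e=1-k/N$ and $e\bar R=(AA^\top)^{-1}ATZ^*(ZZ^*)^{-1}$. These identities bound $\bar R$, and (11) then bounds $1/e$.

(ii) On the disc $|e-\tilde e|\le\Lambda^{-5}/\mu$, a Neumann series gives $\|\bar R\|\le2\mu$ and $\|\bar R\|_F\le2\Lambda\sqrt N$. Hence
$$
|\Theta''|=2\lambda\big|\operatorname{tr}\big((ZA^\top)^2\bar R^3\big)\big|/N\le C\mu\Lambda^2 .
$$
By (12), $|\Theta'(\tilde e)|\ge1/(2\Lambda^2)$. On the boundary circle, the linear Taylor term of $\Theta$ has modulus at least $\Lambda^{-7}/(2\mu)$. The constant term and the remainder total at most $C\Lambda^{-8}/\mu$. Rouché's theorem gives a zero in the disc. Finally, $\|\partial_eT\|_F\le C\mu\Lambda\sqrt N$, so $T$ moves by at most $C\Lambda^{-4}\sqrt N$ in Frobenius norm.

(iii) At $z=0$ there is a zero $e_0\in[1/C,1]$ of $\Theta$. For $\lambda>0$, use the intermediate value theorem and (11). For $\lambda=0$, take $e_0=1-k/N$. At this zero, $\|\bar R\|\le C$ and $0\preceq T\preceq I$, so $\mathrm{df}_2\le\mathrm{df}_1=(1-e_0)N$.

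Now keep $e=e_0$ and move $z$. The quantities $\|\bar R\|$, $\mathrm{df}_2/N$, and $\Theta$ change by $O(|z|)$. For small $|z|$, part (ii) applies with constant $\Lambda$ and $\mu$.

(iv) The function $T$ is holomorphic on $|z|<\gamma_c$, where $\|T\|\le\|T\|_F<\sqrt N$. Combine this with (iii) by Hadamard's three-circles theorem, once for each norm. ∎

## C Proof of Theorem 2 and Theorem 1(a)

**Convergence.** On $|z|\le\gamma+N^{-C_0}/2$, both $T$ and $1/e$ are holomorphic, and $\|T\|\le\sqrt N$. Also $1/|e|\le N^C$. For $\lambda=0$, this follows from $e=1-k/N\ne0$. For $\lambda>0$, it follows from (11) and $A^\top\bar R=\lambda^{-1}(I-T)A^\top$.

We have $\|W\|\le\operatorname{tr}W\le N^C$ w.o.p. By Cauchy's estimate, $z\mapsto TE$ is then $N^{C'}$-Lipschitz on $|z|\le\gamma$. At each point of a net of polynomial size, Lemma 1 gives
$$
\|(I+TE)^{-1}\|=\|I-VE\|\le N^{C'}
$$
w.o.p. Choose mesh $N^{-2C'}/2$. A Neumann series shows that $I+TE$ is invertible on the whole disc, so FQI converges.

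**Test error.** Solving for the fixed point of FQI gives $\widehat w=WA^\top R(\gamma)r$. By (4),
$$
\widehat w=(I+E)Q\bar w=\bar w+(I-T)\Psi\bar w .
$$
All these quantities are real, because uniqueness makes $e(\gamma)$ real. Therefore
$$
E_{test}(\widehat w)=E_{test}(\bar w)+2b^\top S\Psi\bar w+\|S\Psi\bar w\|^2
$$
for a deterministic $b$ with $\|b\|^2\le E_{test}(\bar w)$. By (6), the last term is $(1+O_\prec(m^{-\varepsilon/2}))\zeta$. By (5), the middle term is
$$
\prec\|b\|\|S\|\|\bar w\|/\sqrt m\le m^{-\varepsilon}\sqrt{E_{test}(\bar w)\,\zeta}.
$$
This proves Theorem 2.

For Theorem 1(a), restrict $\xi$ to the span of the rows of $A$ and $A'$. This preserves (1), $L$, and $\gamma_c$, and makes $D\le2k$. Lemma 2(iv) then supplies the hypotheses of Theorem 2. ∎

## D Proof of Theorem 1(b)

We use two classical facts.

- **Anti-concentration** (Carbery and Wright, 2001). For a real polynomial $p\neq0$ of degree at most four and a standard Gaussian vector $g$ of any dimension, $\mathbb P(|p(g)|\le t\|p\|_{L^2})\le Ct^{1/4}$. Passing to the real or imaginary part extends this to complex coefficients.
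- **The two-constants theorem with Beurling's estimate** (Ransford, 1995, Chapter 4). Let $f$ be holomorphic on $|t-1|\le b$, with values in a finite-dimensional normed space. Suppose $\|f\|\le M_1$ there, and $\|f\|\le M_0\le M_1$ on $[1-b,1-\eta]$. Then $\|f(1)\|\le M_0(M_1/M_0)^{C\sqrt{\eta/b}}$.

**Lemma 3.** *Let $p(z,g)$ be a polynomial of degree at most four in a standard Gaussian vector $g$. Let $\mathcal S$ be the event that $p(\cdot,g)$ has no zero in $|z|<r+b$, where $r+b\le2$. Then for $K\ge1$,*
$$
\mathbb P\Big(\mathcal S,\ \sup_{|z|\le r}\frac{\|p(z,\cdot)\|_{L^2}}{|p(z,g)|}>K\Big)\le Cb^{-2}K^{-1/8}.
$$

*Proof.* We may assume $\mathcal S$ is nonempty. Let $f(z)$ be the ratio raised to the power $1/8$. Anti-concentration gives $\mathbb Ef(z)\le C$ for each $z$ in the larger disc. On $\mathcal S$, the ratio is the norm of a holomorphic vector-valued function, so $f$ is subharmonic. Its supremum on $|z|\le r$ is thus at most $(\pi b^2)^{-1}$ times its integral over $|z|<r+b$. Apply Fubini's theorem and Markov's inequality. ∎

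Restrict $\xi$ to the span of the rows of $A,A'$. Then add one independent Gaussian coordinate, with unit vector $u_*$, on which both matrices vanish. Thus $D\le2k+1$ and $Tu_*=T^\top u_*=0$.

Let $\mathcal S$ be the event that $\det(ZWA^\top+\lambda I)$ has no zero in $|z|<\gamma_c+\delta$. Outside $\mathcal S$, FQI almost surely diverges. Suppose, for a contradiction, that $\mathbb P(\mathcal S)\ge\pi_0>0$ along a sequence of instances with $N\to\infty$. Put $r_1=\gamma_c+\delta/2$.

### Step 1: The matrix $T$ has no large singular value

We claim that there is $c>0$, independent of $\eta$, such that for each fixed $\eta>0$ and large $N$,
$$
\tau(z):=1+\|T(z)\|\le CN^{1/2-c}\qquad\text{on }|z|\le\gamma_c-\eta. \tag{13}
$$

Fix orthogonal real vectors $u,v$ with norms in $[1,2]$, and replace every $\xi_j$ by $\xi_j+s\,u\,v^\top\xi_j$. With $w=Wv$, this adds
$$
s(uw^\top+wu^\top)+s^2(v^\top Wv)uu^\top
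$$
to $W$. It multiplies the determinant by $1+c_1(z)s+c_2(z)s^2$, where a $2\times2$ determinant calculation gives
$$
c_1=u^\top Uw+w^\top Uu,\qquad c_2=(u^\top Uu)\,v^\top(W-WUW)v+(u^\top Uw)(w^\top Uu).
$$

Let $y=\Xi^\top v$. The replacement changes only the scalar $g=u^\top\Xi y/(\|u\|\|y\|)$, and shifts it by $s\|u\|\|y\|$. This scalar is standard Gaussian conditionally on the components of the $\xi_j$ orthogonal to $u$ and on the component of $\Xi^\top u$ orthogonal to $y$.

The first two derivatives of a quadratic $p$ at $g$ are at most $C(1+|g|)\|p\|_{L^2}$. Moreover, $|g|\le\log N$ and $\|y\|\le C\sqrt N$ w.o.p. Applying Lemma 3 conditionally gives, for $i=1,2$ and every $q$,
$$
\mathbb P\Big(\mathcal S,\ \sup_{|z|\le r_1}|c_i|>KN^{i/2}\log N\Big)\le CK^{-1/8}+O(N^{-q}). \tag{14}
$$

We next evaluate $c_1,c_2$ at subcritical points. From (4) and $W=e(I+E)$,
$$
\begin{aligned}
eU&=T-T\Psi T,& UW&=T+T\Psi(I-T),\\
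WU&=T+(I-T)\Psi T,& (W-WUW)/e&=I-T+(I-T)\Psi(I-T).
\end{aligned}
$$
For $|z|\le\gamma_c-\eta$, Lemmas 1 and 2(iv) show that each term containing $\Psi$ contributes $O_\prec(\tau^2/\sqrt N)$ to a fixed bilinear form. This is $o(\tau)$ w.o.p. Hence, w.o.p.,
$$
\begin{aligned}
c_1&=u^\top Tv+v^\top Tu+o(\tau),\\
c_2&=(u^\top Tu)(\|v\|^2-v^\top Tv)+(u^\top Tv)(v^\top Tu)+o(\tau^2).
\end{aligned}\tag{15}
$$

Take $K=\log N$ in (14). With probability at least $\pi_0-o(1)$, each $c_i$ is holomorphic and bounded by $N^{i/2}\log^2N$ on $|z|\le r_1$. On $|z|\le r_0$, Lemma 2(iii) and (15) give $c_i=O(1)$ at every point of a polynomial net. Cauchy's estimate extends this to the whole small disc. The three-circles theorem now yields
$$
\sup_{|z|\le\gamma_c}|c_i|\le N^{i(1/2-c)},
$$
where $c\in(0,1/2)$ depends only on $r_0$ and $\delta$.

This event intersects the event in (15). The deterministic expressions in (15) therefore satisfy the same bounds, up to the stated errors, uniformly in $z,u,v$.

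Given real unit vectors $u_0,v_0\perp u_*$, choose $u=u_0+u_*$ and $v=v_0-(u_0^\top v_0)u_*$. These are orthogonal. The bound for $c_1$ gives
$$
|u_0^\top Tv_0+v_0^\top Tu_0|\le N^{1/2-c}+o(\tau).
$$
Taking $u_0=v_0$ bounds the diagonal forms as well. The bound for $c_2$ then gives
$$
|(u_0^\top Tv_0)(v_0^\top Tu_0)|\le CN^{1-2c}+o(\tau^2).
$$
We have bounded the sum and the product of two numbers, so each is at most $CN^{1/2-c}+o(\tau)$ in modulus. Taking the supremum over $u_0,v_0$ proves (13).

### Step 2: The resolvent is polynomially bounded

We claim that there is an event $\mathcal G\subseteq\mathcal S$, of probability at least $\pi_0/2$, on which
$$
\|W\|+\sup_{|z|\le r_1}\|R(z)\|\le N^C. \tag{16}
$$
The bound on $W$ holds w.o.p.

*Ridge case.* Let $G=(I+\Xi^\top A^\top Z\Xi/(N\lambda))^{-1}$. Since
$$
R=\lambda^{-1}I-Z\Xi G\Xi^\top A^\top/(N\lambda^2),
$$
it suffices to bound the entries of $G$.

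Fix $i\ne j$ and condition on all vectors except $\xi_i,\xi_j$. The complementary principal block of $G^{-1}$ is invertible at $z=0$, hence at all but finitely many $z$. At such $z$, its Schur complement has the form $I_2+(\xi_i,\xi_j)^\top M(\xi_i,\xi_j)$, with $M$ independent of $\xi_i,\xi_j$. The inverse of this complement is the $\{i,j\}$ block of $G$. Its determinant is $p(\xi_i,\xi_j)$, where
$$
p(x,y)=(1+x^\top Mx)(1+y^\top My)-(x^\top My)(y^\top Mx).
$$

Let $b=\sup_{\|x\|,\|y\|\le1}|p(x,y)|\ge1$. Expanding in the at most $(2D+1)^4$ Hermite polynomials of degree at most four gives $b\le CD^2\|p\|_{L^2}$. Setting $y=0$ gives $|1+x^\top Mx|\le b$ on the unit ball. By polarization and the definition of $p$,
$$
|x^\top My+y^\top Mx|\le4b,\qquad|(x^\top My)(y^\top Mx)|\le2b^2
$$
there. Hence $|x^\top My|\le5b$.

By Cramer's rule, whenever $\|W\|$ is polynomially bounded, the $\{i,j\}$ block of $G$ is at most $N^C\|p\|_{L^2}/|p(\xi_i,\xi_j)|$. This ratio is unchanged if $p$ is replaced by $\det(ZWA^\top+\lambda I)$, because the two differ by a factor independent of $\xi_i,\xi_j$. Apply Lemma 3 with $K=N^{17}$ and take a union bound over $i,j$. Continuity covers the exceptional values of $z$.

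*Ridgeless case.* Let $u$ and $v$ range over orthonormal bases of $\ker A$ and the row space of $A$, respectively. Then $u^\top U=0$, so $c_1=v^\top WUu$. Also $AWU=(I-zL)^{-1}Z$. Let $\Pi$ project orthogonally onto $\ker A$. By (14) with $K=N^{17}$ and a union bound,
$$
\sup_{|z|\le r_1}\|(I-zL)^{-1}Z\Pi\|\le N^C
$$
on $\mathcal S$, outside an event of probability $o(1)$.

Put $J=WA^\top R(0)A$. Then $A(I-J)=0$ and $ZJ=(I-zL)A$, so
$$
(I-zL)^{-1}Z=A+(I-zL)^{-1}Z\Pi(I-J).
$$
Lemma 1 at $z=0$ gives $\|A^\top R(0)A\|\prec1$, hence $\|R(0)\|\prec1$. Finally, $Z$ has a bounded right inverse and $R(z)=R(0)(I-zL)^{-1}$. This proves (16).

### Step 3: Continuation to the threshold

The subcritical set is open, so some $z_0$ with $|z_0|=\gamma_c$ is not subcritical. We will nevertheless construct a solution of (2) there.

On $|z|\le r_1$, define the deterministic functions
$$
F=\mathbb E[R\mid\mathcal G],\qquad\tilde e=1-\frac kN+\frac\lambda N\operatorname{tr}F,\qquad\mathcal E=(\tilde eZA^\top+\lambda I)F-I,
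$$
$$
\tilde a=\frac{\|\tilde eA^\top FZ\|_F^2}N,\qquad\varphi=\frac{|\tilde e|^2}N\,\mathbb E\big[\|U\|_F^2\mid\mathcal G\big].
$$
All are polynomially bounded, and the first three are holomorphic.

Fix $\eta>0$ and let $|z|\le\gamma_c-\eta$. On $\mathcal G$, the matrices $V=eU$ and $\Psi=E-EVE$ are polynomially bounded. The estimates (5) therefore survive conditional expectation. In particular, $\bar\Psi=\mathbb E[\Psi\mid\mathcal G]$ satisfies $\|\bar\Psi\|\prec N^{-1/2}$, since its singular vectors are deterministic. By (4),
$$
F-\bar R=-e\bar RZ\bar\Psi A^\top\bar R,\qquad\mathcal E=-eZ\bar\Psi A^\top\bar R+(\tilde e-e)ZA^\top F .
$$
Lemma 2(i) gives
$$
\tilde e-e=\frac\lambda N\operatorname{tr}(F-\bar R)\prec N^{-1/2},\qquad \|F-\bar R\|_F\prec\tau .
$$
With $a=\mathrm{df}_2/N$, it follows that $\tilde a=a+O_\prec(\tau/\sqrt N)$. By (5), $\varphi=a/(1-a)+O_\prec(\tau/\sqrt N)$. Using (13), we obtain
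$$
\begin{gathered}
\|F\|\prec N^{1/2-c},\qquad\|F\|_F\prec\sqrt N,\qquad\|\mathcal E\|\prec N^{-c},\qquad\|\mathcal E\|_F\prec1,\\
\tilde e\prec1,\qquad\varphi\prec1,\qquad(1+\varphi)(1-\tilde a)-1\prec N^{-c}.
\end{gathered}\tag{17}
$$

Restrict these functions to $z=tz_0$ with $t$ real. Each extends to a polynomially bounded holomorphic function of $t$ on $|t-1|\le\delta/2$. For $\tilde a$ and $\varphi$, replace each conjugated factor by the same factor evaluated at $t\bar z_0$. This is valid because $A,A',W$ are real.

The two-constants theorem transfers (17) to $t=1$, with a loss of at most $N^{C\sqrt\eta}$. Neither $C$ nor $c$ depends on $\eta$, and $\eta$ is arbitrary. Hence **(17) also holds at $z_0$**.

At $z_0$, the bound on $\|\mathcal E\|$ shows that $\bar R=\bar R(z_0,\tilde e)=F(I+\mathcal E)^{-1}$ exists, and $F-\bar R=\bar R\mathcal E$. Thus
$$
\|\bar R\|\prec N^{1/2-c},\qquad\|\bar R\|_F\prec\sqrt N,\qquad\Theta(\tilde e)=\frac\lambda N\operatorname{tr}(\bar R\mathcal E)\prec N^{-1/2}.
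$$
Furthermore, $\|F-\bar R\|_F\prec N^{1/2-c}$, so at $(z_0,\tilde e)$,
$$
1-\frac{\mathrm{df}_2}N=1-\tilde a+O_\prec(N^{-c})=\frac1{1+\varphi}+O_\prec(N^{-c}).
$$
Since $0\le\varphi\prec1$, this is at least $N^{-c/20}$ for large $N$. Lemma 2(ii) now applies with $\Lambda=N^{c/20}$ and $\mu=N^{1/2-c/2}$, for which $\Lambda^{-8}/\mu=N^{-1/2+c/10}$. It shows that $z_0$ is subcritical, a contradiction. Therefore $\mathbb P(\mathcal S)\to0$. ∎

## E Proofs of the Corollaries

**Corollary 1.** Put $A_\perp=A'-MA$. Then $A_\perp A^\top=0$ and $ZA^\top=(I-zM)\Sigma$. Whenever this matrix is invertible,
$$
T=A^\top\Sigma^{-1}A-zA^\top\Sigma^{-1}(I-zM)^{-1}A_\perp .
$$
The two terms are orthogonal in the Frobenius inner product. Hence $\mathrm{df}_1=k$ and
$$
\mathrm{df}_2=k+|z|^2\|\Sigma^{-1/2}(I-zM)^{-1}\Omega^{1/2}\|_F^2 .
$$
The inverse exists on all of $|z|\le\gamma$ exactly when $\gamma\rho(M)<1$. In that case $\mathrm{df}_2$ is subharmonic and attains its maximum on the boundary. ∎

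**Corollary 2.** Whitening conjugates $L$, so we may assume $\Sigma=I$. Then $\|A'\|\le1$, $\Omega\preceq I-MM^\top$, and $ZZ^*\succeq(1-\gamma)^2I$ on $|z|\le\gamma$. We have the identity
$$
(I-zM)(I-zM)^*-(1-|z|^2)(I-MM^\top)=(\bar zI-M)(\bar zI-M)^*\succeq0 .
$$
It gives $\mathrm{df}_2\le d/(1-|z|^2)$ for $|z|<1$. Thus $\gamma_c\ge\sqrt{1-d/n}$, which exceeds $\gamma$ by a constant. Apply Theorem 1(a).

In the stated example, $\mathrm{df}_2/d=1+|z|^2(1-\gamma^2)/|1-\gamma z|^2$. This equals $1/(1-\gamma^2)$ at $z=\gamma$. By continuity, $\gamma_c\le\gamma-\delta$ for a constant $\delta>0$. Apply Theorem 1(b). ∎

**Corollary 3.** Whenever the features of the $k$ distinct states are linearly independent, ridgeless regression interpolates the average label at each of them. We may therefore take $A=(I,0)$ and $A'=(P_{in},P_{out})$. The independence follows from Theorem 2, whose conclusion includes the existence of $R(0)$. With $H(z)=z(I-zP_{in})^{-1}P_{out}$,
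$$
T=\begin{pmatrix}I&-H(z)\\0&0\end{pmatrix}.
$$
The power series of $H(z)$ has nonnegative coefficients, so $|H(z)|\le H$ entrywise on $|z|\le\gamma$. Every row of $H$ sums to at most $\gamma$. Hence $\|H\|_F^2\le\gamma^2k$, and the Schur test gives $\|H(z)\|^2\le\gamma m^{1-\varepsilon}$.

This verifies (3), with a smaller $\varepsilon$. The bound $\|H(z)\|_F^2\le k$ on $|z|<1$ and Cauchy's estimate show that $\gamma_c-\gamma$ is bounded below. Theorem 2 applies.

For sharpness, give all $k$ states distinct unseen successors. Then $ZZ^*\succeq I$ and $\gamma_c^2=m/k-1$. By Theorem 1(b), Gaussian projections diverge for any fixed ratio $m/k\in(1,1+\gamma^2)$. ∎

**Corollary 4.** Here $A=(I,0)$ and $A'=(0,\Pi)$, where $\Pi$ is a coordinate projection of rank $p_2n$. Thus $ZA^\top=I$ and, with $\kappa=\lambda/e$,
$$
\mathrm{df}_1=\frac n{1+\kappa},\qquad\mathrm{df}_2=\frac{n(1+p_2|z|^2)}{|1+\kappa|^2}.
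$$
Any solution of (2) at $z$ also solves (2) at zero. By uniqueness, it is the positive solution. Setting $y=\kappa-\lambda$ turns the fixed-point equation into the stated relation between $\psi$ and $y$, which is a decreasing bijection of $(0,\infty)$. The inequality $\mathrm{df}_2<m$ becomes
$$
p_2|z|^2<\psi(1+\kappa)^2-1=y+2\lambda+\lambda(1+\lambda)/y .
$$
This gives $\gamma_c$.

Finally, $\gamma_c<\gamma$ is equivalent to
$$
y^2-(p_2\gamma^2-2\lambda)y+\lambda(1+\lambda)<0 .
$$
This holds on an interval of positive $y$, which is nonempty exactly under the stated condition on $\lambda$. As $\lambda\to0^+$, the roots are $p_2\gamma^2+o(1)$ and $(1+o(1))\lambda/(p_2\gamma^2)$. Substituting them into the formula for $\psi$ gives the two endpoints. ∎
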